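# The sharp noise threshold of spectral methods for graph matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods match the vertices of two correlated graphs by comparing their eigenvector entries. We determine how much noise this class of methods can tolerate in the correlated Gaussian Wigner model. With $n$ unknown vertices, $m=n^{o(1)}$ seeds and correlation $\rho$, the threshold is
$$\frac{m+2}{2}\sum_{k\ge1}\log\frac1{1-\rho^{2k}}=\log n .$$

Above the threshold, an explicit spectral method matches all but $o(n)$ vertices. Below it, any spectral rule that treats the vertices one at a time matches only $o(n)$ of them. The same holds for any joint procedure that receives $n^{o(1)}$ bits of spectral information per vertex. Neither impossibility result assumes any regularity or computational efficiency. Without seeds, the critical noise variance is $1-\rho^2\sim\pi^2/(6\log n)$.

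## 1. Introduction

### 1.1. The spectral matching paradigm

Graph matching is the unsupervised task of recovering a hidden correspondence between the vertices of two similar graphs. It arises in de-anonymisation, in computer vision and in the comparison of biological networks. A standard benchmark is the correlated Gaussian Wigner model ([DMWX]). One draws two independent symmetric Gaussian matrices $A$ and $Z$, sets
$$B=\rho A+\sigma Z,\qquad \sigma^2=1-\rho^2,\tag{1}$$
and observes $A$ together with a relabelled copy of $B$. Sometimes a few correct pairs, called seeds, are also given.

Spectral methods go back to Umeyama ([Um]). Let $(\lambda_k,u_k)$ and $(\lambda'_l,u'_l)$ be the eigenpairs of the two observed matrices. Each pair of vertices $(i,j)$ receives a score, such as
$$u_1(i)u_1'(j),\qquad \sum_k|u_k(i)||u'_k(j)|,\qquad\text{or}\qquad\sum_{k,l}\frac{\langle u_k,\mathbf 1\rangle\langle u'_l,\mathbf 1\rangle}{(\lambda_k-\lambda'_l)^2+\eta^2}\,u_k(i)u'_l(j).\tag{2}$$
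These are the scores of EIG1 ([GLM]), of Umeyama, and of GRAMPA ([FMWX]). Low-rank variants appear in [Fe]. The scores are then rounded to a matching, by maximising each row or by solving an assignment problem.

### 1.2. Mathematical foundations of spectral matching and current limitations

A first line of work analyses individual scores. EIG1 has a threshold at $\sigma=n^{-7/6+o(1)}$ ([GLM]). The strongest guarantee we know of for a spectral method is that of [FMWX]: GRAMPA recovers the matching exactly when $\sigma\le c/\log n$. That paper supports its choice of kernel by a heuristic signal-to-noise calculation.

A second line of work abandons eigenvectors. In model (1), an iterative algorithm succeeds in polynomial time at any constant correlation ([DL]), and the statistical threshold is $\rho^2\sim4\log n/n$ ([Ga], [WXY]). For Erdős–Rényi graphs, tree statistics tolerate constant noise ([MWXY]), and do so in nearly quadratic time when the average degree diverges and is at most polylogarithmic ([CWY]).

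These results do not locate the source of the logarithmic barrier. Could a better kernel, a learned score or a better rounding procedure tolerate constant noise? If not, what is the best spectral method? To our knowledge, these questions have remained open.

### 1.3. Understanding spectral matching through vertex signatures

Every score in (2) sees a vertex only through its *signature*. This consists of the eigenvalues, the coordinates of $\mathbf 1$ in the eigenbasis, and the vertex's own row of the eigenvector matrix. We therefore study how well signatures separate vertices.

A signature contains about $3n$ real numbers, but it is invariant under a large group of rotations. Few polynomials of a given degree share this invariance, and noise damps high degrees. We show that, as a result, only the weighted counts of short walks carry information. We then show that these counts are Gaussian to within a multiplicative error. This links the problem to Gaussian database alignment, where a mutual information of $\log n$ per item is known to be critical ([DCK]).

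### 1.4. Contributions and organisation of the paper

Our main contribution is to show that spectral matching undergoes an all-or-nothing transition when
$$\mathcal I:=\frac{m+2}{2}\sum_{k\ge1}\log\frac1{1-\rho^{2k}}\tag{3}$$
crosses $\log n$. Without seeds, this raises the known tolerance from $\sigma\asymp1/\log n$ to $\sigma\sim\pi/\sqrt{6\log n}$, and shows that the constant is optimal.

**Section 2** defines the model and two classes of spectral methods. **Section 3** proves a local limit theorem for walk counts and derives the optimal method (Theorem 6). **Section 4** proves the matching impossibility results, for vertex-wise rules (Theorem 9) and for arbitrary procedures applied to short descriptors (Theorem 11). **Section 5** gives examples, and **Section 6** lists what remains open.

## 2. Notations and general remarks

The graphs have $N=n+m$ vertices, of which the last $m\ge0$ are seeds. The matrices $A$ and $Z$ are independent and GOE: they are symmetric, with independent centred Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it. The matrix $B$ is given by (1), with $\rho\in(0,1)$.

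An independent uniform permutation $\pi$ of $[n]$ is extended by fixing the seeds. We observe $A$ and $B^\pi$, where $B^\pi_{\pi(i)\pi(j)}=B_{ij}$. The *overlap* of an estimator $\hat\pi:[n]\to[n]$ is the proportion of $i\in[n]$ with $\hat\pi(i)=\pi(i)$.

All limits are as $n\to\infty$. A quantity is *subpolynomial* if it is at most $n^{o(1)}$, and *negligible* if it is at most $\exp(-n^c)$ for a fixed $c>0$. We assume throughout that $m$ and $(1-\rho)^{-1}$ are subpolynomial. The second assumption is automatic when $\mathcal I\le\log n$, because $\mathcal I\ge\rho^2/(1-\rho^2)$. Once the subpolynomial sequences in a statement are fixed, its error terms are uniform in all other choices.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\tau=N^{-1}\mathrm{tr}$. The dot product of complex vectors is bilinear. We set $T=N^{1/100}$, and *the cube* means $\{y:\|y\|_\infty\le T\}$ in the relevant dimension.

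The *anchors* are the orthonormal vectors
$$v_0=n^{-1/2}(e_1+\dots+e_n),\qquad v_a=e_{n+a}\quad(1\le a\le m).$$
They form the columns of a matrix $V$. Let $\Pi$ be the projection onto $V^\perp$, whose dimension is $d=n-1$. For $i\in[n]$, let $\xi_i=\Pi e_i/|\Pi e_i|$. Let $\mathsf O$ be the group of orthogonal matrices that fix every anchor. It contains the permutations of $[n]$.

Write $A=U\,\mathrm{diag}(\lambda)U^\top$, with decreasing eigenvalues and with signs chosen so that $U^\top v_0$ has positive entries. Almost surely this determines $U$. The *global data* of $A$ are $G(A)=(\lambda,U^\top V)$. Two matrices have the same global data exactly when they are conjugate under $\mathsf O$. We set $\mathbf G=(G(A),G(B))$, which is observable because $G(B^\pi)=G(B)$.

The *signature* of a unit vector $\xi\in V^\perp$ is $s(A,\xi)=(G(A),U^\top\xi)$. It satisfies
$$s(OAO^\top,O\xi)=s(A,\xi)\qquad(O\in\mathsf O).\tag{4}$$
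Knowing $s(A,\xi_i)$ is the same as knowing $G(A)$ and the $i$-th row of $U$.

**Definition 1.** An estimator $\hat\pi$ is:

- *vertex-wise* if each $\hat\pi(i)$ is a function of $s(A,\xi_i)$ and of the whole matrix $B^\pi$;
- *descriptor-based* if it is a function of $\mathbf G$ and of two tables $(\phi(\mathbf G,s(A,\xi_i)))_{i\le n}$ and $(\psi(\mathbf G,s(B^\pi,\xi_j)))_{j\le n}$, where $\phi$ and $\psi$ output subpolynomially many bits.

All these functions are arbitrary measurable maps.

**Remark 2.** Some restriction of this kind is necessary. The $n$ complete signatures determine $A$, so an estimator with joint access to all of them can run any algorithm. Our bounds are uniform, so they also cover randomised estimators, by conditioning on the extra randomness.

## 3. Separation of vertices by short walks

### 3.1. Generalities

Let $p_k$ be the Chebyshev polynomials defined by $p_{-1}=0$, $p_0=1$ and $p_{k+1}(x)=xp_k(x)-p_{k-1}(x)$. Throughout, $K$ is a subpolynomial integer. We begin with the Gram matrices of these polynomials.

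**Lemma 3.** *Let $a,b$ be deterministic unit vectors, and allow $\rho=1$. Outside an event of negligible probability, for all $0\le k,l\le K$,*
$$\|p_k(A)\|\le2(K+1),\qquad|\tau(p_k(A)p_l(B))-\rho^k\delta_{kl}|\le N^{-3/4},\tag{5}$$
$$|a^\top p_k(A)p_l(B)b-\rho^k\delta_{kl}\langle a,b\rangle|\le TN^{-1/2}.\tag{6}$$

For fixed degrees, the limit $\rho^k\delta_{kl}$ is classical in free probability ([Bi]). For one matrix and the all-ones vector, the expected Gram matrix is, in the monomial basis, the matrix of moments whose semicircle limit is computed in [Bo]. We need two matrices and growing degrees.

*Proof.* By [DS, Theorem II.11], $\mathbb P(\|A\|>2+t)\le2e^{-Nt^2/4}$. Moreover, $|p_k(x)|\le(k+1)e^{k\sqrt t}$ for $|x|\le2+t$. Taking $t=N^{-1/4}$ gives the first bound. Integrating the tail shows that every fixed moment of $\max_{k\le K}\|p_k(A)\|$ is subpolynomial.

Put $t_{kl}=\tau(p_k(A)p_l(B))$ and $\bar t_{kl}=\mathbb Et_{kl}$. The generating function $\sum_kp_k(A)w^k=(I-wA+w^2I)^{-1}$ shows that the derivative of $p_k(A)$ in a direction $\Delta$ is
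$$\sum_{i+j=k-1}p_i(A)\,\Delta\,p_j(A).$$
View $t_{kl}$ as a function of the standard Gaussians defining $(A,Z)$. Its gradient is bounded by $N^{-1}$ times a fixed polynomial in $K$, $\max_j\|p_j(A)\|$ and $\max_j\|p_j(B)\|$. The Poincaré inequality gives $\mathrm{Var}\,t_{kl}\le N^{-2+o(1)}$.

By Gaussian integration by parts, each term $X\Delta X'$ in the derivative of a matrix polynomial $F$ contributes
$$\mathbb E\left[\tau(X)\tau(X')+N^{-1}\tau(XX'^\top)\right]$$
to $\mathbb E\tau(AF)$. Apply this to $F=p_k(A)p_l(B)$, and factorise expectations using the variance bound. For $k<K$ we obtain
$$\bar t_{k+1,l}+\bar t_{k-1,l}=\sum_{i+j=k-1}\bar t_{i0}\bar t_{jl}+\rho\sum_{i+j=l-1}\bar t_{ki}\bar t_{0j}+\epsilon_{kl},\qquad|\epsilon_{kl}|\le\epsilon=N^{-1+o(1)}.$$
The term $i=0$ of the first sum cancels $\bar t_{k-1,l}$. For $l=0$, this leaves
$$|\bar t_{k+1,0}|\le|\bar t_{k-1,0}|\mathbf 1_{k\ge2}+\sum_{\substack{i+j=k-1\\ i,j\ge1}}|\bar t_{i0}\bar t_{j0}|+\epsilon .$$
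Since $K^3\epsilon\to0$, induction gives $|\bar t_{k0}|=|\bar t_{0k}|\le2k\epsilon$ for $k\ge1$. For $l\ge1$, the recursion then reads $\bar t_{k+1,l}=\rho\bar t_{k,l-1}+O(N^{-1+o(1)})$. Iterating, we get
$$\bar t_{kl}=\rho^k\delta_{kl}+O(N^{-1+o(1)}).$$

On the convex set $\{\|A\|,\|B\|\le2+N^{-1/4}\}$, the function $t_{kl}$ is $N^{-1+o(1)}$-Lipschitz. Extend it to the whole space with the same constant. By Chebyshev's inequality, the mean of the extension is within $N^{-1+o(1)}$ of $\bar t_{kl}$. Gaussian concentration now proves (5).

Finally, the law of $(A,B)$ is invariant under simultaneous rotation. For a fixed matrix $X$, the function $O\mapsto a^\top O^\top XOb$ on $SO(N)$ has mean $\langle a,b\rangle\tau(X)$ and is $2\|X\|$-Lipschitz. It deviates from its mean by $t$ with probability at most $2\exp(-cNt^2/\|X\|^2)$ ([Me, Chapter 5]). This proves (6). ∎

We call the pair $(A,B)$ *good* if (5) and (6) hold, for all anchors $a,b$, for the three pairs $(A,B)$, $(A,A)$ and $(B,B)$. For the last two, $\rho$ is replaced by $1$. A single matrix $A$ is *good* if they hold for $(A,A)$, a property that depends only on $G(A)$.

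For unit vectors $\xi,\xi'\in V^\perp$ and *levels* $1\le k\le K$, define the features
$$x_{k,a}=\sqrt N\,v_a^\top p_k(A)\xi\quad(0\le a\le m),\qquad x_{k,*}=\sqrt{N/2}\;\xi^\top p_k(A)\xi,\qquad z_k=\sqrt N\,\xi^\top p_k(A)\xi'.$$
The vector $x(A,\xi)$ has $m+2$ coordinates at each level and is a function of $s(A,\xi)$.

A *frame* is either a single unit vector $\xi\in V^\perp$, or a pair of them for which $z_0:=\sqrt N\langle\xi,\xi'\rangle$ lies in $[-T,T]$. Its feature vector is, respectively,
$$\Phi(A)=x(A,\xi)\qquad\text{or}\qquad\Phi(A)=\big(x(A,\xi),\,x(A,\xi'),\,z\big),\quad z=(z_1,\dots,z_K).$$
By (6), $\Phi(A)$ lies in the cube outside an event of negligible probability.

Let $\gamma$ denote the standard Gaussian density. Let $\gamma_\rho(x,y)$ be the density under which the pairs of corresponding coordinates are independent standard Gaussian pairs, with correlation $\rho^k$ at level $k$. We set
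$$\ell(x,y)=\frac{\gamma_\rho(x,y)}{\gamma(x)\gamma(y)}.$$

Our Gaussian approximations rest on the following form of the saddle-point method. We always write $\zeta=\theta+\mathrm i\omega$ with $\theta,\omega$ real.

**Lemma 4.** *Let $Y\in\mathbb R^D$ be random and let $\Sigma$ be positive definite, with $D$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ subpolynomial. Suppose that, for some $J=N^{1-o(1)}$:*

(a) *$\mathbb Ee^{\zeta\cdot Y}=(1+o(1))e^{\zeta\cdot\Sigma\zeta/2}$ whenever $|\zeta|\le2N^{1/10}$;*

(b) *$|\mathbb Ee^{\zeta\cdot Y}|\le|\omega|\,e^{N^{1/10}}(1+|\omega|^2/N)^{-J}$ whenever $|\theta|\le N^{1/50}$ and $|\omega|\ge N^{1/10}$.*

*Then $Y$ has a continuous density, which on the cube is $1+o(1)$ times the density of $\mathcal N(0,\Sigma)$.*

*Proof.* The characteristic function is integrable, so a continuous density exists. For $y$ in the cube, take $\theta=\Sigma^{-1}y$, so that $|\theta|\le N^{1/100+o(1)}$. By Fourier inversion, the density at $y$ is
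$$(2\pi)^{-D}\int e^{-\zeta\cdot y}\,\mathbb Ee^{\zeta\cdot Y}\,d\omega .$$
For $|\omega|\le N^{1/10}$, the integrand is $1+o(1)$ times the positive function $\exp(-\frac12y\cdot\Sigma^{-1}y-\frac12\omega\cdot\Sigma\omega)$. The remaining frequencies contribute at most $\exp(-N^{1/5-o(1)})$, both to this integral and to its Gaussian counterpart. The Gaussian density at $y$ is at least $\exp(-N^{1/50+o(1)})$, and the claim follows. ∎

To check (b), we will use a consequence of the concavity of $\log(1+t)$. For a real symmetric matrix $S$,
$$J\|S\|^2\le\|S\|_F^2\quad\Longrightarrow\quad\det(I+S^2)\ge(1+\|S\|_F^2/J)^J.\tag{7}$$

**Lemma 5.** *Fix a frame and a good pair $(A,B)$, and let $O$ be Haar distributed on $\mathsf O$. Then $(\Phi(OAO^\top),\Phi(OBO^\top))$ has density $(1+o(1))\gamma_\rho$ on the cube. Likewise, for a good matrix $A$, the vector $\Phi(OAO^\top)$ has density $(1+o(1))\gamma$ on the cube.*

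*Proof.* Rotating the matrices amounts to rotating the frame. We first replace the vectors of the frame by independent $\mathcal N(0,\Pi/d)$ vectors, built from a standard Gaussian vector $g$. Let $Y^0$ list their Gram coordinates $\sqrt{N/2}(|\xi|^2-1)$, $\sqrt{N/2}(|\xi'|^2-1)$ and $z_0$, keeping only the first for a single vector. Put $Y=(Y^0,\Phi(A),\Phi(B))$.

Up to a constant, each coordinate of $Y$ is either a linear form in $g$, or a quadratic form whose matrix has norm at most $N^{-1/2+o(1)}$. Two linear coordinates built from the same Gaussian vector have covariance $\frac Nd v_a^\top X\Pi X'v_b$, where $X,X'$ are the Chebyshev matrices involved. Two quadratic coordinates built from the same vectors have covariance $\frac N{d^2}\mathrm{tr}(\Pi X\Pi X')$. All other covariances vanish.

Recall that $I-\Pi=VV^\top$ has rank $m+1$. Goodness therefore shows that, entrywise, $Y$ has mean $O(N^{-1/4})$ and covariance $\Sigma+O(N^{-1/4})$. Here $\Sigma$ is the covariance of $\gamma\otimes\gamma_\rho$, whose eigenvalues lie in $[1-\rho,2]$.

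Write $\zeta\cdot(Y-\mathbb EY)=a_\zeta\cdot g+g\cdot S_\zeta g-\mathrm{tr}S_\zeta$. For $|\zeta|\le2N^{1/10}$, its log-Laplace transform is
$$\tfrac12a_\zeta\cdot(I-2S_\zeta)^{-1}a_\zeta-\tfrac12\log\det(I-2S_\zeta)-\mathrm{tr}S_\zeta=\tfrac12a_\zeta\cdot a_\zeta+\mathrm{tr}S_\zeta^2+O\big(|a_\zeta|^2\|S_\zeta\|+N\|S_\zeta\|^3\big).$$
The remainder is at most $N^{-1/5+o(1)}$. The errors in the mean and covariance contribute at most $N^{-1/20+o(1)}$. This proves (a).

For (b), tilt the law by $e^{\theta\cdot Y}$, whose mean is at most $\exp(O(N^{1/25}))$. Under the tilted law, $g\sim\mathcal N(h,C)$ with $C=(I-2S_\theta)^{-1}$ and $h=Ca_\theta$. Up to a constant, $\omega\cdot Y$ becomes $\tilde a\cdot\tilde g+\tilde g\cdot\tilde S\tilde g$, where $\tilde g$ is standard and
$$\tilde a=C^{1/2}(a_\omega+2S_\omega h),\qquad\tilde S=C^{1/2}S_\omega C^{1/2}.$$
We have $\|C-I\|=o(1)$ and $|S_\omega h|\le N^{-2/5}|\omega|$. The covariance estimate thus gives
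$$w:=|\tilde a|^2+2\|\tilde S\|_F^2\ge\tfrac12(1-\rho)|\omega|^2.$$
Applied to the quadratic coordinates alone, it also gives $J\|\tilde S\|^2\le\|\tilde S\|_F^2$ for some $J=N^{1-o(1)}\le N$.

By (7) and the inequality $e^{-t}\le(1+4t/J)^{-J/4}$, the modulus of the tilted characteristic function satisfies
$$\det(I+4\tilde S^2)^{-1/4}\exp\left(-\tfrac12\tilde a\cdot(I+4\tilde S^2)^{-1}\tilde a\right)\le\left(1+\frac{2w}J\right)^{-J/4}\le\left(1+\frac{|\omega|^2}N\right)^{-(1-\rho)J/4}.$$
This proves (b).

Lemma 4 therefore applies to $Y$, and in the same way to $Y^0$. Given their Gram matrix, the Gaussian vectors form a uniformly rotated frame. Dividing the two densities proves the claim for almost every Gram matrix. It extends to every frame, because both densities are continuous and the law of a rotated frame depends weakly continuously on its Gram matrix. For a single matrix, omit $B$ throughout. ∎

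### 3.2. An optimal spectral method

Let $K_0=\lceil\log n/(1-\rho)\rceil$, so that $\rho^{K_0}\le1/n$, and assume from now on that $K\ge K_0$. Let $\bar x$ consist of the first $K_0$ levels of $x$, clipped to the cube and rounded to multiples of $1/n$. It takes subpolynomially many bits, and this number does not depend on $K$.

On the cube, the discarded levels and the rounding each change $\log\ell$ by at most $T^2n^{-1+o(1)}$. Hence
$$\ell(\bar x,\bar y)=(1+o(1))\,\ell(x,y)\qquad\text{on the cube.}\tag{8}$$

Write $x_i=x(A,\xi_i)$ and $y_i=x(B,\xi_i)$. For a Gaussian pair of correlation $c$, the log-likelihood ratio against independence has mean $-\frac12\log(1-c^2)$ and variance $c^2$. The levels above $K$ contribute at most $\rho^{2K}\mathcal I=o(1)$ to (3). So, under $\gamma_\rho$, $\log\ell$ has mean $\mathcal I-o(1)$ and variance at most $2\mathcal I$. Lemmas 3 and 5 give
$$\log\ell(x_i,y_i)=\mathcal I+O_{\mathbb P}\big(1+\sqrt{\mathcal I}\big).\tag{9}$$

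**Theorem 6.** *Fix $\varepsilon>0$ and define*
$$\hat\pi(i)=\operatorname*{argmax}_{j\in[n]}\ \ell\big(\bar x(A,\xi_i),\bar x(B^\pi,\xi_j)\big).$$
*This estimator is both vertex-wise and descriptor-based. It requires two eigendecompositions and $n^{2+o(1)}$ further operations.*

- *If $\mathcal I\ge(1+\varepsilon)\log n$, its overlap tends to $1$ in probability.*
- *If $\mathcal I\ge(4+\varepsilon)\log n$, then $\mathbb P(\hat\pi=\pi)\to1$.*

*Proof.* Each vertex has subpolynomially many features, each a sum over $N$ eigenvalues. This gives the operation count. By (4), vertex $i$ is matched correctly whenever $\ell(\bar x_i,\bar y_i)>\ell(\bar x_i,\bar y_j)$ for all $j\ne i$.

Apply Lemma 5 to the frame $(\xi_i,\xi_j)$, whose inner product is $-1/(n-1)$. Up to a factor $2$ and a negligible term, probabilities may be bounded as if $(x_i,y_i)$ and $(x_j,y_j)$ were independent with law $\gamma_\rho$. In that model, $\ell(x_i,y_j)$ has mean $1$. Markov's inequality and a union bound give
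$$\mathbb P\Big(\max_{j\ne i}\ell(x_i,y_j)>n^{1+\varepsilon/2}\Big)\to0.$$
Together with (8) and (9), this proves the first claim.

For the second claim, a Gaussian integral shows that, in the same model, a coordinate of correlation $c$ contributes the factor
$$\sqrt{\frac{1-c^2}{1-c^2/2}}\le(1-c^2)^{1/4}$$
to $\mathbb E\sqrt{\ell(x_i,y_j)/\ell(x_i,y_i)}$. Hence $\mathbb P(2\ell(x_i,y_j)\ge\ell(x_i,y_i))$ is at most $O(e^{-\mathcal I/2})$ plus a negligible term. Sum over all pairs and use (8). ∎

## 4. Limits of spectral methods

### 4.1. Generalities

We now show that the rest of a signature adds almost nothing to its features. Fix a frame, and let $E$ be the matrix whose columns are the anchors and the frame vectors. Call a function of $A$ *invariant* if it is unchanged when $A$ is conjugated by an orthogonal matrix fixing these columns. By (4), the signatures of the frame vectors are invariant.

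Let $\mathbb P_0$ be the law of two independent GOE matrices, and let $\mathcal F$ be the $\sigma$-algebra generated by $(\mathbf G,\Phi(A),\Phi(B))$. The next proof bounds a likelihood ratio by counting invariants, as is done for other problems in [GMS] and [KMW].

**Lemma 7.** *Let $f(A,B)\in[0,1]$ be invariant in $A$, and let $\bar f=\mathbb E_0[f\mid\mathcal F]$. Then*
$$|\mathbb Ef-\mathbb E\bar f|^2\le\exp\left(\frac{2(m+3)^2}{1-\rho}-K(1-\rho)\right).$$

*Proof.* The first fundamental theorem for the orthogonal group states that its polynomial invariants are linear combinations of complete contractions ([We]). Write $A$ in blocks with respect to the span of $E$ and its complement. The invariant polynomials are then generated by the entries of $A_{11}$, the traces $\mathrm{tr}A_{22}^k$ and the entries of $A_{12}A_{22}^kA_{21}$.

Expanding the projection $I-E(E^\top E)^{-1}E^\top$ shows that they are also generated by $\mathrm{tr}A^k$ and the entries of $E^\top A^kE$, for $k\ge1$. This has two consequences. First, every invariant polynomial of degree at most $K$ is a function of $(G(A),\Phi(A))$. Second, there are at most $(m+3)^2$ generators of each degree. So the dimensions $h_j$ of the spaces of homogeneous invariants of degree $j$ satisfy
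$$\sum_jh_j\rho^j\le\prod_{k\ge1}(1-\rho^k)^{-(m+3)^2}\le\exp\frac{2(m+3)^2}{1-\rho}.$$
The last step uses
$$\sum_{k\ge1}\log\frac1{1-t^k}=\sum_{j\ge1}\frac{t^j}{j(1-t^j)}\le\frac{\pi^2}{6(1-t)}\qquad(0<t<1).\tag{10}$$

Conjugation preserves each Wiener chaos of $A$. Taking leading terms identifies the invariant part of the $j$-th chaos with the homogeneous invariants of degree $j$. Choose an orthonormal basis $(P_{j,i})_{i\le h_j}$ of this part. Together, these polynomials form a basis of the invariant square-integrable functions, and Mehler's formula gives $\mathbb E[P_{j,i}(A)\mid B]=\rho^jP_{j,i}(B)$.

The series
$$L=\sum_{j,i}\rho^jP_{j,i}(A)P_{j,i}(B)$$
converges in $L^2(\mathbb P_0)$. It satisfies $\mathbb Ef=\mathbb E_0[Lf]$ when $f$ is the product of a bounded invariant function of $A$ and a bounded function of $B$. By the monotone class theorem, the identity holds for every bounded $f$ invariant in $A$, and in particular for $\bar f$.

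The terms of $L$ with $j\le K$ are $\mathcal F$-measurable, hence orthogonal to $f-\bar f$. The Cauchy–Schwarz inequality gives
$$|\mathbb Ef-\mathbb E\bar f|^2\le\sum_{j>K}h_j\rho^{2j}\le\rho^K\sum_jh_j\rho^j .\qquad∎$$

Let $\mathbb Q$ be the law of $(OAO^\top,O'BO'^\top)$, where $O$ and $O'$ are independent and Haar distributed on $\mathsf O$. Under $\mathbb Q$, the global data $\mathbf G$ keep their true law. Given $\mathbf G$, the two matrices are independent and uniform on their orbits.

**Proposition 8.** *For every subpolynomial $H\ge1$, there is a subpolynomial $K\ge K_0$ with the following property. For every frame and every $f(A,B)\in[0,1]$ invariant in $A$,*
$$\mathbb Ef\le2\,\mathbb E_{\mathbb Q}\big[f\,\ell(\Phi(A),\Phi(B))\,\mathbf 1_{\mathcal B}\big]+e^{-H},$$
*where $\mathcal B$ is the event that each matrix is good and both feature vectors lie in the cube.*

*Proof.* Choose $K$ so that Lemma 7 gives $|\mathbb Ef-\mathbb E\bar f|\le e^{-H}/2$. Discard the event, of negligible probability, that the pair is not good or that a feature leaves the cube.

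Write $\mathbb P_{\mathbf G}$ for the law of $\mathbf G$. By rotation invariance and Lemma 5, what remains of the true law of $(\mathbf G,\Phi(A),\Phi(B))$ is at most $(1+o(1))\,\mathbb P_{\mathbf G}\otimes\gamma_\rho$, and is carried by $\mathcal B$. On $\mathcal B$, the law of the same triple under $\mathbb Q$ is $(1+o(1))\,\mathbb P_{\mathbf G}\otimes\gamma\otimes\gamma$. Hence
$$\mathbb E\bar f\le2\,\mathbb E_{\mathbb Q}[\bar f\,\ell\,\mathbf 1_{\mathcal B}]+e^{-H}/2.$$

The measures $\mathbb Q$ and $\mathbb P_0$ have the same conditional law given $\mathbf G$. The existence of $L$ shows that $\mathbb P_{\mathbf G}$ is absolutely continuous with respect to the law of $\mathbf G$ under $\mathbb P_0$. So $d\mathbb Q/d\mathbb P_0$ is a function of $\mathbf G$, and $\bar f=\mathbb E_{\mathbb Q}[f\mid\mathcal F]$. Since $\ell\mathbf 1_{\mathcal B}$ is $\mathcal F$-measurable, we may replace $\bar f$ by $f$ on the right. ∎

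### 4.2. The vertex-wise case

**Theorem 9.** *Fix $\varepsilon\in(0,1)$. If $\mathcal I\le(1-\varepsilon)\log n$, then the overlap of every vertex-wise estimator tends to $0$ in probability.*

*Proof.* Fix $i$, use the frame $\xi_i$, and take $H=\log n$ in Proposition 8. Let $f(A,B)$ be the probability, over $\pi$ alone, that $\hat\pi(i)=\pi(i)$. This function is invariant in $A$.

The permutations of $[n]$ belong to $\mathsf O$. Under $\mathbb Q$, the pair $(A,B^\pi)$ is therefore independent of $\pi$, and $\mathbb E_{\mathbb Q}f=1/n$. Applying Proposition 8 to $f\,\mathbf 1\{\ell(x_i,y_i)\le n^{1-\varepsilon/2}\}$, we get
$$\mathbb P(\hat\pi(i)=\pi(i))\le\mathbb P\big(\ell(x_i,y_i)>n^{1-\varepsilon/2}\big)+2n^{-\varepsilon/2}+n^{-1}.$$
The right-hand side does not depend on $i$, and tends to zero by (9). ∎

### 4.3. The descriptor case

A joint procedure could try to exploit the cross features $z$, which two complete signatures determine and which encode the edge between two vertices. The next lemma shows that short descriptors leave the law of $z$ almost unchanged. Its use of hypercontractivity on large sets follows the communication lower bounds of [KR] and [CR].

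Call a unit vector $\xi\in V^\perp$ *regular* for $A$ if (6) holds for the pair $(A,A)$ with $a=\xi$ and $b\in\{\xi,v_0,\dots,v_m\}$. In that case $x(A,\xi)$ lies in the cube.

**Lemma 10.** *Let $A$ be good, and let $\mathcal S$ be a set of regular vectors of normalised spherical measure $\mu\ge\exp(-n^{o(1)})$. Let $\xi,\xi'$ be independent and uniform on the unit sphere of $V^\perp$. For almost every $z_0\in[-T,T]$, the measure*
$$\mathbb P(\xi\in\mathcal S,\ \xi'\in\mathcal S,\ z\in\cdot\mid z_0)$$
*has density $(1+o(1))\mu^2\gamma$ on the cube.*

*Proof.* The density of $z_0$ is proportional to $(1-z_0^2/N)^{(d-3)/2}$, and so equals $(1+o(1))\gamma(z_0)$ on $[-T,T]$. It suffices to check Lemma 4, with $\Sigma=I$, for $Y=(z_0,z)$ conditioned on $\xi,\xi'\in\mathcal S$. Let $F(\zeta)$ be its Laplace transform.

On $V^\perp$, define
$$X_\zeta=\frac{\sqrt N}d\sum_{k=0}^K\zeta_k\,\Pi p_k(A)\Pi,\qquad\text{so that}\qquad\|X_\zeta\|\le|\zeta|N^{-1/2+o(1)}.$$

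**Step 1: passing to Gaussian space.** For $\eta\le1/N$, condition a standard Gaussian vector of $V^\perp$ to have the form $r\sqrt d\,\xi$, with $\xi\in\mathcal S$ and $r\in[1,1+\eta]$. Let $f$ be the resulting density with respect to the Gaussian law. Then $f\le1/(\eta\mu)$. For independent standard vectors $g,g'$, set
$$F_\eta(\zeta)=\mathbb E\big[f(g)f(g')e^{g\cdot X_\zeta g'}\big].$$
The exponent equals $rr'\zeta\cdot Y$, and $|Y|\le N/3$. If $\eta N|\zeta|\le1$, it follows that
$$|F(\zeta)-F_\eta(\zeta)|\le2\eta N|\zeta|F(\theta)\le2\eta N|\zeta|\,\mu^{-2}\exp\big(N^{o(1)}|\theta|^2\big).\tag{11}$$
The last step uses $\mathbb Ee^{h\cdot\xi'}\le e^{|h|^2/(2d)}$ for a uniform unit vector $\xi'$.

**Step 2: condition (a).** Let $|\zeta|\le2N^{1/10}$ and $\eta=\exp(-N^{1/4})$. The error in (11) is then $o(|e^{\zeta\cdot\zeta/2}|)$. Let $R=X_\zeta+O(\|X_\zeta\|^3)$ be the power series in $X_\zeta$ that solves $R(I-R^2)^{-1}=X_\zeta$. The associated Mehler kernel is
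$$\mathcal K_R(g,g')=\det(I-R^2)^{-1/2}\exp\left(g\cdot X_\zeta g'-\tfrac12g\cdot RX_\zeta g-\tfrac12g'\cdot RX_\zeta g'\right).$$
It acts as $R^{\otimes j}$ on the $j$-th Wiener chaos ([Ja, Chapter 4]). Tested against bounded, compactly supported functions, this identity extends analytically from real to complex symmetric $R$ with $\|R\|<1$.

Goodness gives $\mathrm{tr}X_\zeta^2=\zeta\cdot\zeta+o(1)$. Regularity gives $g\cdot X_\zeta^2g=\zeta\cdot\zeta+o(1)$ wherever $f(g)>0$. Moreover, $N\|X_\zeta\|^4=o(1)$. Hence there is a function $\varphi=(1+o(1))f$ such that
$$F_\eta(\zeta)=e^{\zeta\cdot\zeta/2}\,\mathbb E[\varphi(g)\varphi(g')\mathcal K_R(g,g')].$$

Let $\varphi_j$ be the chaos components of $\varphi$. The term $j=0$ of the last expectation is $(\mathbb E\varphi)^2=1+o(1)$. To bound the others, put $q=2N^{1/4}$. Then $f\le e^q$ and $\mathbb Ef=1$, so $\mathbb Ef^{1+1/q}\le e$. Nelson's hypercontractive inequality ([Ja, Chapter 5]) gives
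$$\sum_jq^{-j}\|\varphi_j\|_{L^2}^2\le\|\varphi\|_{L^{1+1/q}}^2=O(1).$$
Since $q\|R\|=o(1)$, the terms $j\ge1$ contribute at most $\sum_{j\ge1}\|R\|^j\|\varphi_j\|_{L^2}^2=O(q\|R\|)$. This proves (a).

**Step 3: condition (b).** Apply the Cauchy–Schwarz inequality in $g'$, expand the square using two copies $g_1,g_2$ of $g$, and integrate out $g'$. This gives
$$|F_\eta(\zeta)|^2\le(\eta\mu)^{-4}\,\mathbb E\exp\left(\tfrac12|X_\theta(g_1+g_2)|^2-\tfrac12|X_\omega(g_1-g_2)|^2\right).$$
The vectors $g_1+g_2$ and $g_1-g_2$ are independent, so the expectation equals
$$\det(I-2X_\theta^2)^{-1/2}\det(I+2X_\omega^2)^{-1/2}.$$
The first factor is $e^{O(|\theta|^2)}$. By goodness, $\|X_\omega\|_F^2\ge|\omega|^2/2$. So (7) bounds the second factor by $(1+|\omega|^2/N)^{-J/2}$, for some $J=N^{1-o(1)}$.

Now choose $\eta=(1+|\omega|^2/N)^{-J/12}$, which satisfies $\eta N|\zeta|\le1$ in the range of (b). Adding the error (11) proves (b) with exponent $J/12$. ∎

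**Theorem 11.** *Fix $\varepsilon\in(0,1)$. If $\mathcal I\le(1-\varepsilon)\log n$, then the overlap of every descriptor-based estimator tends to $0$ in probability.*

*Proof.* We show that the descriptor tables are within relative entropy $O(n)$ of a model with independent rows. In that model, a positive overlap has probability $e^{-cn\log n}$.

**Step 1: the independent model.** Append to each descriptor the vector $\bar x$, and one bit recording whether the matrix is good and the vector regular. This can only help the estimator. Both descriptors now take values in an alphabet of size $M$, where $\log M$ is subpolynomial and does not depend on $K$. Choose $K$ from Proposition 8 with $H=2\log M$.

Let $W_i=(\alpha_i,\beta_i)$ be the descriptors of $\xi_i$ in $A$ and in $B$. Let $\mu$ and $\nu$ be the laws of $\alpha_i$ and $\beta_i$ given $\mathbf G$. By rotation invariance, $\mu(\alpha)$ is the spherical measure of the set of vectors with descriptor $\alpha$, and similarly for $\nu$.

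Call $(\alpha,\beta)$ *admissible* if both extra bits are on and $\mu(\alpha),\nu(\beta)\ge M^{-3}$. By Lemma 3, $W_i$ is inadmissible with probability at most $3M^{-2}$. Let $\ell(\alpha,\beta)$ be the value of $\ell$ at the appended vectors, and set
$$\kappa(\alpha,\beta)=\mu(\alpha)\nu(\beta)\ell(\alpha,\beta)\mathbf 1_{\text{admissible}}+M^{-2}.$$
By Lemma 5 and (8), the total mass of $\kappa$ lies in $[1,3]$. Let $\bar\kappa$ be its normalisation.

Under the reference law $\mathbb P'$, the pair $(\mathbf G,\pi)$ has its true law, and given this pair the $W_i$ are independent with law $\bar\kappa$.

**Step 2: the relative entropy.** Realise $(A,B)$ as $(O^\top A_0O,O^\top B_0O)$, where $(A_0,B_0)$ has the true law and $O$ is an independent Haar element of $\mathsf O$. Let $\mathcal H_i$ be generated by $A_0$, $B_0$ and $O\xi_1,\dots,O\xi_{i-1}$. By (4), it determines $\mathbf G$ and $W_1,\dots,W_{i-1}$.

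Let $q_i$ be the conditional law of $W_i$ given $\mathcal H_i$. Since conditioning reduces entropy, the two laws of $(\mathbf G,\pi,W_1,\dots,W_n)$ satisfy
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\sum_i\mathbb E\log\frac{q_i(W_i)}{\bar\kappa(W_i)}\le\sum_i\log\left(3\,\mathbb E\frac{q_i(W_i)}{\kappa(W_i)}\right).\tag{12}$$
Each term is at most $\log(3M^2)$. The indices with $n-i<n/\log M$ therefore contribute $O(n)$.

Fix any other index $i$. Let $\xi'$ be the image of $\xi_i$ under an independent Haar element of the subgroup of $\mathsf O$ fixing $\xi_1,\dots,\xi_{i-1}$. Let $W'$ be the descriptors of $\xi'$ in $A$ and $B$. Given $\mathcal H_i$, the variables $W_i$ and $W'$ are independent with law $q_i$. Hence
$$\mathbb E\frac{q_i(W_i)}{\kappa(W_i)}=\mathbb E\frac{\mathbf 1\{W_i=W'\}}{\kappa(W_i)}.\tag{13}$$

The projection of $\xi_i$ onto the span of its predecessors has squared length $c_i\le1/(n-i+1)$. We have $\langle\xi_i,\xi'\rangle=c_i+(1-c_i)\vartheta$, where $\vartheta$ is one coordinate of a uniform unit vector in dimension $n-i$. So $z_0=\sqrt N\langle\xi_i,\xi'\rangle$ has a density, and $|z_0|>T$ has negligible probability. Because $\kappa\ge M^{-2}$, this event and the inadmissible values contribute $O(1)$ to (13).

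Now condition on $\xi'$, which is independent of $(A,B)$. Apply Proposition 8 to the frame $(\xi_i,\xi')$ and the function
$$f=\frac{\mathbf 1\{W_i=W',\text{ admissible}\}}{M^2\kappa(W_i)}\le1.$$
On the event $W_i=W'=(\alpha,\beta)$, equation (8) shows that
$$\ell(\Phi(A),\Phi(B))=(1+o(1))\,\ell(\alpha,\beta)^2\,\ell(z^A,z^B),$$
where $z^A$ and $z^B$ are the cross features of the two matrices.

Under $\mathbb Q$ and given $\mathbf G$, the two matrices are rotated independently. For admissible $(\alpha,\beta)$ and almost every $z_0$, Lemma 10 applies to each of them. Since $\ell$ integrates to $1$ against $\gamma\otimes\gamma$,
$$\mathbb E_{\mathbb Q}\big[\mathbf 1\{W_i=W'=(\alpha,\beta)\}\,\ell(z^A,z^B)\,\mathbf 1_{\mathcal B}\mid\mathbf G\big]\le(1+o(1))\,\mu(\alpha)^2\nu(\beta)^2 .$$
Averaging over $\xi'$, the remaining part of (13) is at most
$$3\,\mathbb E\sum_{\text{admissible}}\frac{\big(\mu(\alpha)\nu(\beta)\ell(\alpha,\beta)\big)^2}{\kappa(\alpha,\beta)}+M^2e^{-H}\le3\,\mathbb E\sum_{\alpha,\beta}\kappa(\alpha,\beta)+1\le10.$$
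By (12), $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=O(n)$.

**Step 3: failure in the independent model.** Fix $\delta\in(0,1)$, and put $k=\lceil\delta n\rceil$ and $t=n^{1-\varepsilon/2}$. Let $\mathcal E$ be the event that at least $k$ indices satisfy both $\hat\pi(i)=\pi(i)$ and $\ell(W_i)\le t$. Whenever $\ell(\alpha,\beta)\le t$, we have
$$\bar\kappa(\alpha,\beta)\le4t\cdot\frac{\mu(\alpha)+M^{-1}}2\cdot\frac{\nu(\beta)+M^{-1}}2 .$$

Fix a set $\mathcal C$ of $k$ indices. At the cost of a factor $(4t)^k$, we may give each $W_i$, $i\in\mathcal C$, the product law on the right. For any permutation $\varsigma$ of $\mathcal C$, replacing $(\pi,(\beta_i))$ by $(\pi\circ\varsigma,(\beta_{\varsigma(i)}))$ then preserves both the law and the observed tables. So, under the modified law, $\hat\pi$ agrees with $\pi$ on $\mathcal C$ with probability at most $1/k!$. Summing over $\mathcal C$, for large $n$,
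$$\mathbb P'(\mathcal E)\le\frac{2^n(4t)^k}{k!}\le\exp\left(-\tfrac13\varepsilon\delta\,n\log n\right).$$

**Step 4: conclusion.** The entropy inequality gives
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal E))}\to0 .$$
By (8) and (9), the expected number of indices with $\ell(W_i)>t$ is $o(n)$. The overlap is therefore at most $2\delta$ with probability tending to one, and $\delta$ is arbitrary. ∎

## 5. Illustrative examples

### 5.1. Matching without seeds

For $m=0$, $e^{\mathcal I}$ is the generating function of integer partitions, evaluated at $\rho^2$. By dominated convergence, the inequality in (10) is an asymptotic equality as $t\to1$. Hence $\mathcal I\sim\pi^2/(6\sigma^2)$ as $\sigma\to0$, and the transition occurs at
$$\sigma^2=\frac{\pi^2}{6\log n}.$$
Theorem 6 also gives exact recovery for $\sigma^2\le(\pi^2/24-\varepsilon)/\log n$. The corresponding guarantee of [FMWX] requires $\sigma^2=O(1/\log^2n)$.

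### 5.2. Matching at constant correlation

For fixed $\rho$, spectral matching needs a logarithmic number of seeds. The critical number is
$$m\sim\frac{2\log n}{\sum_{k\ge1}\log\big(1/(1-\rho^{2k})\big)}.$$
For $\rho^2=1/2$, this is about $1.61\log n$. The first term of the sum, which accounts for the direct edges to the seeds, would alone give about $2.89\log n$.

### 5.3. Existing algorithms

Theorem 9 covers row-wise maximisation of any function of two signatures. This includes all the scores in (2), GRAMPA with any kernel, and learned scores.

Theorem 11 covers any procedure applied to $n^{o(1)}$ eigenvectors or spectral filters, each stored with $n^{o(1)}$ bits per vertex. Examples are linear assignment, optimal transport, Procrustes alignment, and neural networks that read only these positional encodings. For $\eta\ge n^{-o(1)}$, the GRAMPA kernel can be approximated on $[-3,3]^2$, to any inverse-polynomial accuracy, by a polynomial of subpolynomial degree. Any rounding of the scores computed in this way is covered as well.

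## 6. Concluding remarks and open problems

In the Gaussian model, the useful content of a spectral signature reduces to $m+2$ sequences of walk counts, whose correlations decay as $\rho^k$. Their total information (3) decides whether matching is possible. Tolerating constant noise without seeds therefore requires leaving both classes of Definition 1.

One natural combination falls outside our impossibility results. It is linear assignment applied to a score that does not factor through short descriptors, such as Umeyama's. More generally, it would be interesting to know how the threshold moves as the descriptor length grows from $n^{o(1)}$ to $n$ bits.

For exact recovery, our results place the threshold between $\mathcal I=\log n$ and $\mathcal I=4\log n$. The analogy with database alignment suggests $2\log n$, which we have not proved.

Finally, our arguments rely on orthogonal invariance. They do not cover Erdős–Rényi graphs, or eigenvectors of the Laplacian, whose degree term breaks this invariance.
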